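\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{span}

\title[Forced Randomization in Dynamic Cournot-Nash Games]{Forced Randomization in Quadratic Dynamic Cournot-Nash Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
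We study dynamic Cournot-Nash games with $N$ dates, real-valued types and actions, and a cost $\frac12|x-y|^2+V[\nu](y)$ that grows quadratically in $y$. Backhoff-Veraguas and Zhang obtain pure equilibria under a convexity assumption on $V[\nu]$, whereas in the static game it is enough that the types have a density. We determine how much randomization can be forced without convexity.

If the transition densities of the types are $C^1$ (here and below, with suitable moment bounds), no player randomizes at date $t$ outside an explicit set $D_t$ given by a rank condition. If they are smooth and satisfy a constant rank hypothesis, as in the Gaussian and the Markov case, this bound is optimal: a smooth monotone game has a unique equilibrium, which randomizes on nearly all of $D_t$ at every date. For generic Gaussian types, randomization can thus be forced at date $t$ if and only if $t\le N/2$. For $C^{1,1}$ transition densities and a type density that is positive on a box, all equilibria of all such games are pure if and only if the types are independent over time. This equivalence fails in $C^{1,\alpha}$ for every $\alpha<1$, because rough dependence restores purity. We deduce corresponding results on Monge solutions of causal transport between compactly supported measures.
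\end{abstract}

\maketitle

\section{Introduction}

A dynamic Cournot-Nash game is played by a continuum of agents over $N$ dates. At date $t$ an agent learns her current type $x_t$ and chooses an action $y_t$. Her cost depends on the two paths $x,y$ and on the distribution $\nu$ of action paths in the population. The law $\eta$ of the type path is given. These games were introduced by Acciaio, Backhoff-Veraguas and Jia \cite{ABJ}, who described strategies as causal couplings of types and actions. Such a coupling allows the agent to randomize. An equilibrium is \emph{pure} if she never does, so that her actions are an adapted function of her types.

Backhoff-Veraguas and Zhang \cite{BZ} proved that mixed equilibria exist without any potential structure. They obtained pure equilibria for the quadratic cost
\begin{equation}\label{eq:cost}
F(x,y,\nu)=\tfrac12|x-y|^2+V[\nu](y),\qquad x,y\in\R^N,
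\end{equation}
under hypotheses that include $\kappa I\ge\nabla^2V[\nu]\ge\lambda I$ with $\lambda\ge0$ and $\kappa$ close to $\lambda$; see \cite[Assumption 3.1 and Corollary 3.1]{BZ}. In the static game, purity has nothing to do with convexity. There, every equilibrium for \eqref{eq:cost} is pure as soon as $\eta$ has a density \cite[Corollary 3.2]{BC}. One could therefore hope to remove the convexity in \cite{BZ} by taking $\eta$ regular enough. We show that this is not possible, and we identify the agents and the dates at which purity is lost. Throughout, $F$ has two-sided quadratic growth in $y$, and the regularity classes for $\eta$ include moment bounds (Definitions \ref{def:game} and \ref{def:class}).

The results are as follows.

In Section \ref{sec:upper} we bound the amount of randomization from above. Let $\rho_t(x_{1:t};\cdot)$ be the conditional density of the future types, and set
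\begin{equation}\label{eq:D}
D_t:=\Big\{x_{1:t}\in\R^t:\ \pa_{x_t}\rho_t(x_{1:t};\cdot)\notin\spn\big\{\pa_{x_s}\rho_t(x_{1:t};\cdot):s<t\big\}\Big\}.
\end{equation}
On $D_t$, the current type moves the agent's forecast in a direction that her earlier types cannot reproduce. If $\eta$ is of class $C^1$, then in any equilibrium an agent randomizes at date $t$ only if $x_{1:t}\in D_t$ (Theorem \ref{thm:upper}).

Section \ref{sec:lower} contains our main construction, which shows that this bound is optimal. Suppose that $\eta$ is smooth and that the span in \eqref{eq:D} has constant dimension near $\eta$-almost every point. We build a game with a unique equilibrium in which, at every date $t$, a fraction at least $\eta(D_t)-\e$ of the agents randomize, over as many actions as we wish (Theorem \ref{thm:lower}). The game is smooth and strictly Lasry-Lions monotone, its interaction is arbitrarily weak, and
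\[
-(1-\e)I\ \ge\ \nabla^2V[\nu]\ \ge\ -(1+\e)I .
\]
On the other hand, Jensen's inequality gives purity whenever $\lambda>-1$. As far as purity is concerned, the condition $\lambda\ge0$ of \cite{BZ} can thus be relaxed to $\lambda>-1$, and $-1$ cannot be replaced by a smaller number. The construction also yields a dichotomy. If $\eta$ is of class $C^{1,1}$ and equivalent to Lebesgue measure on a box, then purity holds in all quadratic games exactly when $\eta$ is a product measure (Theorem \ref{thm:dichotomy}).

In Section \ref{sec:rough} we prove that $C^{1,1}$ is the exact regularity needed for this dichotomy. If the transition densities of a $C^{1,1}$ law are composed with a suitable rough function of the past types, then every best response becomes pure (Theorem \ref{thm:rough}). The derivative of this function may have any prescribed concave modulus of continuity weaker than Lipschitz.

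In Section \ref{sec:appl} we give two applications. For a Gaussian random walk, randomization can be forced at every date before the last. For Gaussian types with a generic covariance matrix it can be forced throughout the first half of the game, and it never occurs in the second half. We then translate our results into statements on Monge solutions of causal optimal transport between compactly supported measures, and we end with an explicit two-period example.

\subsection{Related Literature}

For static games with atomless types and finitely many actions, pure equilibria exist by Mas-Colell's theorem \cite{MC}. With a continuum of actions and general costs they need not exist; see Khan, Rath and Sun \cite{KRS}. Blanchet and Carlier \cite{BC} derive purity from the twist condition of optimal transport, which for the quadratic cost amounts to Brenier's theorem \cite{Br}. The cost \eqref{eq:cost} satisfies the twist condition, so the randomization found here is caused only by the gradual arrival of information.

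In causal transport, Backhoff-Veraguas, Beiglb\"ock, Lin and Zalashko \cite[Theorem 2.9]{BBLZ} proved that the Knothe-Rosenblatt map is optimal for the quadratic cost when the source is a product of atomless measures. They also showed by example that the causal and bicausal values may differ without independence. Our results show that, among $C^{1,1}$ sources equivalent to Lebesgue measure on a box, independence is necessary for an optimal adapted map of any kind to exist for all targets. For the bicausal problem, which is a different one, Beiglb\"ock, Pammer and Schrott \cite{BPS} proved a Brenier theorem for sources that are regular in a nested sense, and gave a pair of absolutely continuous measures without a Monge solution \cite[Example 9.26]{BPS}. Between Gaussian measures the bicausal problem always has a Monge solution \cite{AHP}. To our knowledge, the rank condition \eqref{eq:D}, its optimality and the threshold $C^{1,1}$ have not appeared before, either for games or for transport.

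Several of our tools are borrowed. The backward recursion is that of \cite[Section 3.1]{BZ}. Letting one type imitate another is the envelope argument of dynamic mechanism design \cite{PST}, and the propagation of differentiability along optimal paths is familiar from deterministic control \cite{CS}. Our optimality certificates use the martingale test functions from the duality theory of \cite{BBLZ}; dual attainment in adapted transport is studied in \cite{KP}. Uniqueness through monotonicity is due to Lasry and Lions \cite{LL}; see also \cite[Theorem 4.1]{BC}. Section \ref{sec:rough} is guided by Alberti's theorem that singular sets of convex functions are $C^2$-rectifiable \cite{Al}, and functions of the kind used there go back at least to Kohn \cite{Ko}.

\vspace{10pt}

\noindent{\bf Notation.} The horizon $N\ge2$ is fixed. We write $x_{s:t}=(x_s,\dots,x_t)$ and $\pa_s=\pa_{x_s}$, and we denote by $e_s$ the coordinate vectors and by $|\cdot|$ the Euclidean norm. A map $b:\R^N\to\R^N$ is adapted if $b_t(x)$ depends only on $x_{1:t}$. The set of Borel probability measures on $\R^N$ is $\cP(\R^N)$, and $\cW_1$ is the $1$-Wasserstein distance. For $A\subset\R^t$ we abbreviate $\eta(A\times\R^{N-t})$ to $\eta(A)$. A subscript $b$, as in $C^{1,1}_b$ or $C_b^\infty$, means that the corresponding norms are finite on the whole space. The constant $C$ may change from line to line.

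\section{Purity by a Rank Condition}\label{sec:upper}

We first describe the game. The type distribution has a finite second moment and is written as
\[
\eta(dx)=\prod_{t=1}^Nk_t(x_{1:t-1};x_t)\,dx,
\]
where $k_t$ is Borel and $k_t(x_{1:t-1};\cdot)$ is a probability density for every $x_{1:t-1}\in\R^{t-1}$. We put
\[
\rho_t(x_{1:t};x_{t+1:N}):=\prod_{s>t}k_s(x_{1:s-1};x_s),\qquad
E_tq(x_{1:t}):=\int q(x_{1:t},z)\,\rho_t(x_{1:t};z)\,dz,
\]
with $\rho_N=1$ and $E_Nq=q$. A probability measure $\pi$ on $\R^N\times\R^N$ with first marginal $\eta$ is \emph{causal} if, for each $t$, the conditional law of $x_{t+1:N}$ given $(x_{1:t},y_{1:t})$ has density $\rho_t(x_{1:t};\cdot)$. Equivalently \cite[Proposition 2.4]{BBLZ}, there are Borel kernels $\sigma_t$ such that
\begin{equation}\label{eq:strategy}
\pi(dx,dy)=\prod_{t=1}^Nk_t(x_{1:t-1};x_t)\,dx_t\ \sigma_t(h_t;dy_t),\qquad h_t:=(x_{1:t},y_{1:t-1}).
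\end{equation}
The fraction of agents who randomize at date $t$ is
\[
r_t(\pi):=\pi\big[\sigma_t(h_t;\cdot)\text{ is not a Dirac measure}\big].
\]
We call $\pi$ \emph{pure} if $r_t(\pi)=0$ for all $t$. This is the same as being induced by an adapted map.

\begin{definition}\label{def:game}
A Borel function $V:\R^N\to\R$ is \emph{admissible} if, for some $c,C>0$,
\[
c|y|^2-C\le U(y):=V(y)+\tfrac12|y|^2\le C(1+|y|^2).
\]
A \emph{best response} to $V$ is a causal $\pi$ that minimizes $\int(\frac12|x-y|^2+V(y))\,d\pi$, or equivalently maximizes $\int(x\cdot y-U(y))\,d\pi$. A \emph{quadratic game} assigns an admissible $V[\nu]$ to each $\nu\in\cP(\R^N)$. An \emph{equilibrium} is a causal $\pi$ which is a best response to $V[\nu]$, where $\nu$ is the second marginal of $\pi$.
\end{definition}

Bounded Borel functions are admissible, and so are the functions in \cite[Assumption 3.1(i)]{BZ}. A best response has a finite second moment, since otherwise its cost would be infinite.

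\begin{remark}\label{rem:jensen}
If $U$ is strictly convex, for instance if $\nabla^2V\ge\lambda I$ with $\lambda>-1$, then every best response $\pi$ is pure. Indeed, $\bar y:=\mathbb E^\pi[y\,|\,x]$ is adapted by causality. Replacing $y$ by $\bar y$ preserves $\int x\cdot y\,d\pi$, and it strictly lowers $\int U\,d\pi$ unless $y=\bar y$ almost surely.
\end{remark}

We measure the regularity of $\eta$ by the dependence of its transition densities on the past. Let $\cC$ be one of the classes $C^r$ with $r\ge1$ an integer, $C^{1,1}$, or $C^{1,\omega}$. The last consists of the $C^1$ functions whose gradient has a multiple of $\omega$ as a modulus of continuity.

\begin{definition}\label{def:class}
Let $\bar k_t(x;z)$ be the $\cC$-norm of $k_t(\cdot;z)$ on the cube $x+[-1,1]^{t-1}$, with $\bar k_1=k_1$. We say that $\eta$ is \emph{of class $\cC$} if the $k_t$ can be chosen so that
\begin{equation}\label{eq:class}
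\int\bar k_t(x;z)\,dz\le C,\qquad\int z^2\,\bar k_t(x;z)\,dz\le C(1+|x|^2)\qquad\text{for all $t$ and $x\in\R^{t-1}$.}
\end{equation}
Such a choice is then fixed. We call $\eta$ \emph{smooth} if one choice works for every $C^r$.
\end{definition}

Nondegenerate Gaussian laws are smooth. A law on $[0,1]^N$ is of class $\cC$ if its density extends to a positive $\cC$ function on a neighbourhood of the cube. To define $k_t$ for all $x$ in this case, compose each conditioning variable with a smooth function that is the identity on $[0,1]$, takes values in a slightly larger interval, and has bounded derivatives.

By the product rule, the $\cC$-norm of $\rho_t(\cdot;x_{t+1:N})$ on $x_{1:t}+[-1,1]^t$ is at most $C\prod_{s>t}\bar k_s(x_{1:s-1};x_s)$. Integrating this bound with \eqref{eq:class} gives two facts.
\begin{enumerate}
\item[(F1)] If $|R(z)|\le A(1+|z|^2)$, then $x_{1:t}\mapsto\int R(z)\rho_t(x_{1:t};z)\,dz$ may be differentiated under the integral sign. Its $\cC$-norm on a bounded set is controlled by $A$ and that set.
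\item[(F2)] The operator $E_t$ maps $\cC_b(\R^N)$ into $\cC_b(\R^t)$.
\end{enumerate}
For $\eta$ of class $C^1$ we define $D_t$ by \eqref{eq:D}, the span being taken in $L^1(\R^{N-t})$. In particular $D_1=\{\pa_1\rho_1\ne0\}$ and $D_N=\emptyset$. The maps $x_{1:t}\mapsto\pa_s\rho_t(x_{1:t};\cdot)$ are continuous into $L^1$. The rank of any family of them is therefore lower semicontinuous, and $D_t$ is Borel.

Given an admissible $V$, set $G_N:=-U$ and, for $t=N,\dots,1$,
\begin{align*}
v_t(x_{1:t},y_{1:t-1})&:=\sup_{y_t\in\R}\big\{x_ty_t+G_t(x_{1:t},y_{1:t})\big\},\\
G_{t-1}(x_{1:t-1},y_{1:t-1})&:=\int v_t(x_{1:t},y_{1:t-1})\,k_t(x_{1:t-1};x_t)\,dx_t .
\end{align*}
These functions are upper semianalytic, hence universally measurable \cite[Propositions 7.47 and 7.48]{BS}. The next lemma collects what we need from this recursion.

\begin{lemma}\label{lem:dp}
Let $\eta$ be of class $C^1$ and let $V$ be admissible.
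\begin{enumerate}[(i)]
\item On $x_{1:t}+[-1,1]^t$, the supremum norm and the Lipschitz constant of $v_t(\cdot,y_{1:t-1})$ are at most $C(1+|h_t|^2)$.
\item Let $\pi$ be a best response. For $\pi$-almost every $(x_{1:t},y_{1:t})$ there is a Borel function $R$ on $\R^{N-t}$ with $|R(z)|\le C(1+|h_t|^2+|z|^2)$ such that, for all $x'\in\R^t$,
\begin{equation}\label{eq:support}
v_t(x',y_{1:t-1})\ \ge\ x'_ty_t+G_t(x',y_{1:t})\ \ge\ x_t'y_t+\int R(z)\rho_t(x';z)\,dz,
\end{equation}
and both inequalities are equalities at $x'=x_{1:t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Backward induction, with the choice $y_t=0$ for the lower bound, gives
\[
-C(1+|y_{1:t}|^2)\le G_t(x_{1:t},y_{1:t})\le C(1+|x_{1:t}|^2)-c|y_{1:t}|^2 .
\]
Hence $|v_t|\le C(1+|h_t|^2)$, and every $y_t$ that comes within $1$ of the supremum defining $v_t$ satisfies
\begin{equation}\label{eq:growth}
|y_t|\le C(1+|h_t|).
\end{equation}
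Suppose that $G_t(\cdot,y_{1:t})$ has Lipschitz constant at most $C(1+|x_{1:t}|^2+|y_{1:t}|^2)$ on $x_{1:t}+[-1,1]^t$, which is trivially true for $t=N$. Then \eqref{eq:growth} gives the Lipschitz bound for $v_t$. The product rule and \eqref{eq:class} in turn give the bound for $G_{t-1}$. This proves (i).

For any causal $\gamma$ with a finite second moment we have $\int v_t\,d\gamma=\int G_{t-1}\,d\gamma$, and so
\begin{equation}\label{eq:telescope}
\int(x\cdot y-U(y))\,d\gamma=G_0-\sum_{t=1}^N\int\big(v_t-x_ty_t-G_t\big)\,d\gamma .
\end{equation}
The integrands on the right are nonnegative. Universally measurable $\e$-optimal selectors \cite[Proposition 7.50]{BS} make them uniformly small. Therefore a best response $\pi$ satisfies $v_t=x_ty_t+G_t$ almost surely, for every $t$. After changing its kernels $\sigma_t$ on null sets, we may assume that they obey \eqref{eq:growth} at every history.

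Fix $(x_{1:t},y_{1:t})$ satisfying \eqref{eq:growth}. Let $R(z)$ be the expectation of $z\cdot y_{t+1:N}-U(y)$ when $y_{t+1:N}$ is drawn from $\sigma_{t+1},\dots,\sigma_N$ along the type path $(x_{1:t},z)$. The bound on $R$ follows from \eqref{eq:growth}. An agent with past types $x'$ can use the same rule, by pretending that her past types were $x_{1:t}$. Her expected continuation reward is then $\int R(z)\rho_t(x';z)\,dz$. The identity \eqref{eq:telescope}, started after date $t$, shows that this is at most $G_t(x',y_{1:t})$. It also shows that equality holds at $x'=x_{1:t}$ for almost every $(x_{1:t},y_{1:t})$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\eta$ be of class $C^1$, and let $\pi$ be a best response to an admissible $V$. Then $\sigma_t(h_t;\cdot)$ is a Dirac measure $\pi$-almost surely on $\{x_{1:t}\notin D_t\}$. In particular, every equilibrium of every quadratic game satisfies
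\[
r_t(\pi)\le\eta(D_t),\qquad t=1,\dots,N.
\]
\end{thm}

\begin{proof}
For a function $f$ that is locally Lipschitz in $x$, put
\[
d_s^\pm f(x):=\liminf_{n\to\infty}n\big(f(x\pm e_s/n)-f(x)\big),\qquad \Delta_sf:=d_s^+f+d_s^-f .
\]
Thus $\Delta_sf=0$ wherever $\pa_sf$ exists. In \textit{Step 1} we show that $\Delta_sv_t\ge0$ along $\pi$ for $s\le t$, and in \textit{Step 2} that it vanishes. For $s<t$ this does not follow from Rademacher's theorem, because $y_{1:t-1}$ may determine $x_s$. In \textit{Step 3} we solve for $y_t$.

\vspace{5pt}
\textit{Step 1:} Take $R$ from Lemma \ref{lem:dp}, and set $p_s:=\int R(z)\,\pa_s\rho_t(x_{1:t};z)\,dz$ for $s\le t$. By \eqref{eq:support} and (F1), almost surely
\begin{equation}\label{eq:dini}
d_s^\pm v_t(h_t)\ \ge\ \pm\delta_{st}y_t+d_s^\pm G_t(x_{1:t},y_{1:t})\ \ge\ \pm(\delta_{st}y_t+p_s).
\end{equation}
Adding over the two signs, we get $\Delta_sv_t\ge\Delta_sG_t\ge0$ almost surely.

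\vspace{5pt}
\textit{Step 2:} Fix $s$. Given $(x_{1:s-1},y_{1:s-1})$, the variable $x_s$ has a density, and $v_s$ is locally Lipschitz in $x_s$. Hence $\Delta_sv_s=0$ almost surely. Now let $s\le t<N$. Write $x=x_{1:t}$ and $x^\pm=x\pm e_s/n$, and suppress $y_{1:t}$. Then
\begin{align*}
n\big(G_t(x^\pm)-G_t(x)\big)={}&\int n\big(v_{t+1}(x^\pm,z)-v_{t+1}(x,z)\big)\,k_{t+1}(x;z)\,dz\\
&+\int v_{t+1}(x^\pm,z)\,n\big(k_{t+1}(x^\pm;z)-k_{t+1}(x;z)\big)\,dz .
\end{align*}
Both integrands are dominated, by Lemma \ref{lem:dp}(i) and \eqref{eq:class}. The second integral converges to $\pm\int v_{t+1}\,\pa_sk_{t+1}\,dz$. We apply Fatou's lemma to the first and add over the two signs, which gives
\[
\Delta_sG_t(x)\ge\int\Delta_sv_{t+1}(x,z)\,k_{t+1}(x;z)\,dz .
\]
By causality, the right side is the conditional expectation of $\Delta_sv_{t+1}$ given $(x_{1:t},y_{1:t})$. Suppose that $\Delta_sv_t=0$ almost surely. By Step 1, $\Delta_sG_t=0$ and $\Delta_sv_{t+1}\ge0$ almost surely, so $\Delta_sv_{t+1}=0$ almost surely. By induction, $\Delta_sv_t=0$ almost surely for all $s\le t$.

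\vspace{5pt}
\textit{Step 3:} It follows that \eqref{eq:dini} holds with equality. So for almost every $h_t$ and $\sigma_t(h_t;\cdot)$-almost every $y_t$,
\[
d_t^+v_t(h_t)=y_t+p_t,\qquad d_s^+v_t(h_t)=p_s\quad(s<t).
\]
If $x_{1:t}\notin D_t$, then $\pa_t\rho_t=\sum_{s<t}\alpha_s\pa_s\rho_t$ with coefficients $\alpha_s$ that depend only on $x_{1:t}$. Consequently $p_t=\sum_{s<t}\alpha_sp_s$, and
\[
y_t=d_t^+v_t(h_t)-\sum_{s<t}\alpha_s\,d_s^+v_t(h_t).
\]
The right side is determined by $h_t$.
\end{proof}

\section{Games without Pure Equilibria}\label{sec:lower}

In this section we show that Theorem \ref{thm:upper} is optimal. The plan is to find a cost whose best responses are concentrated on a set $\{x=S(y)\}$, with $S$ many-to-one. On such a set the law of the actions determines the whole coupling, and a monotone interaction can then select that law. Example \ref{ex:martingale} below is the simplest instance.

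\subsection{Best responses on a graph over the actions}

Let $\eta$ be of class $C^{1,1}$ and let $t<N$. We regard functions on $\R^{N-t}$ as functions of $x_{t+1:N}$.

\begin{definition}\label{def:attain}
A function $\chi:\R^t\to\R$ is \emph{attainable at date $t$} if there are finitely many $f_j\in C_c^\infty(\R^{N-t})$ and $a_j\in C_b^\infty(\R^t)$ such that, everywhere on $\R^t$,
\begin{equation}\label{eq:attain}
\sum_ja_j\,\pa_sE_tf_j=\delta_{st}\,\chi,\qquad s=1,\dots,t.
\end{equation}
\end{definition}

The zero function is attainable. From an attainable function we now build terms that integrate to zero against every causal coupling and have an adapted gradient.

\begin{lemma}\label{lem:null}
Let $\eta$ be of class $C^{1,1}$ and let $\chi$ be attainable at date $t$. There is a function $n(x,\hat x)=\sum_{s=t}^Nn_s(x,\hat x_{1:s})$ on $\R^N\times\R^N$ with the following properties.
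\begin{enumerate}[(i)]
\item Each $n_s$ is in $C_b^{1,1}$, and $E_s[n_s(\cdot,\hat x_{1:s})]=0$ for every $\hat x_{1:s}$.
\item The field $b(\hat x):=\nabla_xn(\hat x,\hat x)$ is bounded, Lipschitz and adapted. Moreover $b_s=0$ for $s<t$, and $b_t=\chi$.
\end{enumerate}
If $\eta$ is smooth, then $n$ and $b$ are in $C_b^\infty$.
\end{lemma}

\begin{proof}
For $s>t$ let $q_s(x):=\sum_ja_j(x_{1:t})\,\pa_sf_j(x_{t+1:N})$. Define
\begin{align*}
n_t(x,\hat x_{1:t})&:=\sum_ja_j(\hat x_{1:t})\big(E_tf_j(x_{1:t})-f_j(x_{t+1:N})\big),\\
n_s(x,\hat x_{1:s})&:=\sin(x_s-\hat x_s)\big(q_s(x)-E_sq_s(x_{1:s})\big),\qquad s>t.
\end{align*}
The regularity follows from (F2), and the identity in (i) is immediate. At $x=\hat x$ we have, by \eqref{eq:attain},
\[
\nabla_xn_t=\chi e_t-\sum_{s>t}q_se_s,\qquad\nabla_xn_s=(q_s-E_sq_s)\,e_s\quad(s>t).
\]
Hence $b=\chi e_t-\sum_{s>t}(E_sq_s)\,e_s$, which is adapted.
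\end{proof}

\begin{prop}\label{prop:graph}
Let $\eta$ be of class $C^{1,1}$, let $\chi_t$ be attainable at date $t$ for each $t<N$, and let $m\ge2$. There are a bounded Lipschitz function $V$, a Lipschitz map $S:\R^N\to\R^N$ with $S-\mathrm{id}$ bounded, and a causal coupling $\pi^*$ such that:
\begin{enumerate}[(i)]
\item the best responses to $V$ are exactly the causal couplings concentrated on $\{x=S(y)\}$, and $\pi^*$ is one of them;
\item for $t<N$, the kernel $\sigma_t(h_t;\cdot)$ of $\pi^*$ is uniform on a finite set, which has at least $m$ points whenever $|\chi_t(x_{1:t})|\ge1$.
\end{enumerate}
If $\eta$ is smooth, then $V\in C_b^\infty$.
\end{prop}

\begin{proof}
Let $n^t$ and $b^t$ be given by Lemma \ref{lem:null} for $\chi_t$. Choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
\delta\sum_{t<N}\mathrm{Lip}(b^t)\le\tfrac12,\qquad
\delta\sum_{t<N}\sup_{\hat x}\mathrm{Lip}\big(\nabla_xn^t(\cdot,\hat x)\big)\le\tfrac12 .
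\end{equation}
Set $\theta(u):=\delta\sin(Mu)$. The frequency $M$ will be chosen in Step 3; note that $\delta$ does not depend on it.

\vspace{5pt}
\textit{Step 1: The map $S$.} By \eqref{eq:delta} and the contraction principle, for each $y$ the equation
\begin{equation}\label{eq:S}
y=x+\sum_{t<N}\theta(y_t)\,b^t(x)
\end{equation}
has a unique solution $x=S(y)$. The map $S$ is Lipschitz and $S-\mathrm{id}$ is bounded. By Lemma \ref{lem:null}(ii), the first $s$ coordinates of \eqref{eq:S} involve only $x_{1:s}$ and $y_{1:s}$. By the same contraction argument they determine $x_{1:s}$, so $S$ is adapted. If $\eta$ is smooth, the implicit function theorem and \eqref{eq:delta} give $S-\mathrm{id}\in C_b^\infty$.

\vspace{5pt}
\textit{Step 2: The cost.} Define
\[
\Lambda(x,y):=\sum_{t<N}\theta(y_t)\,n^t(x,S(y)),\qquad V(y):=-\tfrac12|S(y)-y|^2-\Lambda(S(y),y).
\]
Then $V$ has the stated regularity. The function $\Lambda$ is a sum of bounded terms $\theta(y_t)\,n^t_s(x,S_{1:s}(y_{1:s}))$ with $t\le s$. Under any causal $\gamma$, such a term has conditional mean zero given $(x_{1:s},y_{1:s})$, by Lemma \ref{lem:null}(i). So $\int\Lambda\,d\gamma=0$, and the cost of $\gamma$ equals $\int\Phi\,d\gamma$, where
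\[
\Phi(x,y):=\tfrac12|x-y|^2+\Lambda(x,y)+V(y).
\]
We have $\Phi(S(y),y)=0$ by the definition of $V$, and by \eqref{eq:S}
\[
\nabla_x\Phi(S(y),y)=S(y)-y+\sum_{t<N}\theta(y_t)\,b^t(S(y))=0 .
\]
By \eqref{eq:delta}, the gradient $\nabla_x\Lambda(\cdot,y)$ is $\frac12$-Lipschitz. Hence
\[
\Phi(x,y)\ge\tfrac14|x-S(y)|^2 .
\]
Thus every causal coupling has nonnegative cost, and the cost is zero exactly when $x=S(y)$ almost surely.

\vspace{5pt}
\textit{Step 3: The coupling.} With $\chi_N:=0$, coordinate $t$ of \eqref{eq:S} reads
\begin{equation}\label{eq:roots}
y_t-\delta\,\chi_t(x_{1:t})\sin(My_t)=w_t,\qquad w_t:=x_t+\sum_{s<t}\theta(y_s)\,b_t^s(x_{1:t}).
\end{equation}
Here $w_t$ is a continuous function of $h_t$. The left side is analytic in $y_t$ and differs from $y_t$ by a bounded amount. So for every $h_t$ the set of solutions $y_t$ is finite and nonempty. Let $\sigma_t(h_t;\cdot)$ be the uniform law on this set. It is a Borel kernel by the Lusin-Novikov theorem. The coupling $\pi^*$ defined by \eqref{eq:strategy} is concentrated on $\{x=S(y)\}$, and (i) follows.

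Suppose that $|\chi_t(x_{1:t})|\ge1$. At the consecutive points of $(w_t-\delta,w_t+\delta)$ where $\sin(My_t)=\pm1$, the difference of the two sides of \eqref{eq:roots} alternates in sign. If $M\delta\ge2(m+2)$, there are at least $m+1$ such points, and hence at least $m$ solutions.
\end{proof}

We next turn $\pi^*$ into the only equilibrium of a game. Let
\[
K(y,z):=e^{-|y-z|^2/2}+\sin(y_1-z_1).
\]

\begin{lemma}\label{lem:game}
Let $V$ be admissible, and suppose that all best responses to $V$ are concentrated on $\{x=S(y)\}$ for one Borel map $S$. Let $\pi^*$ be a best response, with second marginal $\nu^*$. For every $\ell>0$, the game
\begin{equation}\label{eq:game}
V[\nu](y):=V(y)+\ell\int K(y,z)\,(\nu-\nu^*)(dz)
\end{equation}
is strictly monotone, meaning that $\int(V[\nu]-V[\nu'])\,d(\nu-\nu')>0$ for $\nu\ne\nu'$. Its only equilibrium is $\pi^*$.
\end{lemma}

\begin{proof}
The antisymmetric part of $K$ does not contribute to the integral in the statement, and the Gaussian part has a strictly positive Fourier transform. This gives strict monotonicity. Since $V[\nu^*]=V$, the coupling $\pi^*$ is an equilibrium. Let $\pi$ be any equilibrium, with second marginal $\nu$. Adding the optimality inequalities of $\pi$ against $\pi^*$ and of $\pi^*$ against $\pi$ gives $\int(V[\nu]-V[\nu^*])\,d(\nu-\nu^*)\le0$, so $\nu=\nu^*$. Then $\pi$ is a best response to $V$, and both $\pi$ and $\pi^*$ equal the image of $\nu^*$ under $y\mapsto(S(y),y)$.
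\end{proof}

\subsection{Optimality of the rank condition}

Let $O_t\subset\R^t$ be the open set of points near which the rank of $(\pa_s\rho_t)_{s<t}$ is constant. It is dense, because the rank is lower semicontinuous and takes finitely many values.

\begin{lemma}\label{lem:local}
Let $\eta$ be smooth, let $t<N$, and let $A\subset D_t\cap O_t$ be compact. Then some function attainable at date $t$ equals $1$ on $A$.
\end{lemma}

\begin{proof}
Fix $\bar x\in A$. Choose $J\subset\{1,\dots,t-1\}$ such that $(\pa_s\rho_t(\bar x;\cdot))_{s\in J}$ is a basis of the span in \eqref{eq:D}, and put $J':=J\cup\{t\}$. Since $\bar x\in D_t$, the family $(\pa_s\rho_t(\bar x;\cdot))_{s\in J'}$ is linearly independent. So there are $f_j\in C_c^\infty(\R^{N-t})$, $j\in J'$, for which the smooth matrix
\[
H(x):=\big(\pa_sE_tf_j(x)\big)_{s,j\in J'}=\Big(\int f_j(z)\,\pa_s\rho_t(x;z)\,dz\Big)_{s,j\in J'}
\]
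is the identity at $\bar x$. On a neighbourhood of $\bar x$, the matrix $H$ is invertible and the rank of $(\pa_s\rho_t)_{s<t}$ equals $|J|$. There, $(\pa_s\rho_t)_{s\in J}$ remains a basis of the span. The vector $a:=H^{-1}e_t$ satisfies $\sum_ja_j\pa_sE_tf_j=\delta_{st}$ for $s\in J'$, and therefore for all $s\le t$.

Cover $A$ by finitely many such neighbourhoods. Multiply the local coefficients $a_j$ by smooth, compactly supported cutoffs subordinate to this cover whose sum is $1$ on $A$. Then \eqref{eq:attain} holds with $\chi$ equal to the sum of the cutoffs.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:lower}
Let $\eta$ be smooth, $\e>0$ and $m\ge2$. There is a quadratic game such that:
\begin{enumerate}[(a)]
\item each $V[\nu]$ is smooth, and $-(1-\e)I\ge\nabla^2V[\nu]\ge-(1+\e)I$;
\item the game is strictly monotone, and $\nu\mapsto\nabla V[\nu](y)$ is $\e$-Lipschitz for $\cW_1$, for every $y$;
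\item the game has exactly one equilibrium. For every $t$, its kernel $\sigma_t(h_t;\cdot)$ is uniform on at least $m$ points with probability at least $\eta(D_t\cap O_t)-\e$.
\end{enumerate}
In particular, if $\eta(O_t)=1$, then
\begin{equation}\label{eq:formula}
\sup\big\{r_t(\pi):\ \pi\text{ is an equilibrium of a quadratic game}\big\}=\eta(D_t),
\end{equation}
and the supremum is the same over games with a unique equilibrium.
\end{thm}

\begin{proof}
For $t<N$ choose a compact set $A_t\subset D_t\cap O_t$ with $\eta(A_t)\ge\eta(D_t\cap O_t)-\e$. Lemma \ref{lem:local} provides $\chi_t$ equal to $1$ on $A_t$, and Proposition \ref{prop:graph} provides $V\in C_b^\infty$, $S$ and $\pi^*$.

Let $U=V+\frac12|\cdot|^2$. For $a>0$ put $U_a(y):=aU(y/a)$ and $V_a:=U_a-\frac12|\cdot|^2$. Then $V_a$ is admissible, and $x\cdot(ay)-U_a(ay)=a\,(x\cdot y-U(y))$. So the best responses to $V_a$ are the images of the best responses to $V$ under $(x,y)\mapsto(x,ay)$, and they are concentrated on $\{x=S(y/a)\}$. For large $a$, the matrix $\nabla^2V_a+I=a^{-1}\nabla^2U(\cdot/a)$ has operator norm at most $\e/2$.

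Apply Lemma \ref{lem:game} to $V_a$ and the image of $\pi^*$, with $\ell=\e/8$. The matrices $\nabla_y^2K$ and $\nabla_z\nabla_yK$ have operator norm at most $2$. This gives (a) and (b), and (c) follows from Proposition \ref{prop:graph}(ii). Formula \eqref{eq:formula} combines (c) with Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}\label{rem:rank}
We always have $O_1=\R$. We have $O_t=\R^t$ for Markov transition densities, since then $\pa_s\rho_t=0$ for $s<t$, and also for Gaussian laws (see Section \ref{sec:appl}). For a positive real-analytic density on $[0,1]^N$ we have $\eta(O_t)=1$, because the rank takes its maximal value on the open cube outside the zero set of a nontrivial analytic minor of $(\pa_sE_tf_j)$. We do not know whether \eqref{eq:formula} holds for every smooth $\eta$.
\end{remark}

\begin{remark}
The construction has three variants that relate it to the hypotheses of \cite{BZ,ABJ}.
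\begin{enumerate}[(1)]
\item Without the rescaling we get (b) and (c) with $V[\nu]\in C_b^\infty$ in place of (a). If $\eta$ has compact support, we may then restrict types and actions to a large cube and add a constant to the cost. The resulting game satisfies \cite[Assumption 2.1]{BZ}. So the existence theorem \cite[Theorem 2.1]{BZ} cannot be strengthened to give a pure equilibrium, even for smooth types and the cost \eqref{eq:cost}.
\item For $\e<1$, a function satisfying (a) is not bounded below, although the total cost is coercive. If $\eta$ has compact support, so does $\nu^*$, and we may add to $V_a$ a smooth convex function $P\ge0$ with bounded Hessian that vanishes on the support of $\nu^*$ and satisfies $P(y)\ge|y|^2-C$. The selected coupling remains a best response, and no new one appears. We then get (b) and (c) with $V[\nu]$ bounded below, as in \cite[Section 3]{BZ}, and with $\nabla^2V[\nu]\ge-(1+\e)I$.
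\item Lemma \ref{lem:game} holds equally without the sine term in $K$. The interaction is then symmetric, so forced randomization also occurs in potential games.
\end{enumerate}
\end{remark}

To decide only whether randomization can occur, no constant rank hypothesis is needed and less regularity suffices.

\begin{thm}\label{thm:dichotomy}
Let $\eta$ be of class $C^{1,1}$ and equivalent to Lebesgue measure on a product $I_1\times\dots\times I_N$ of open intervals, bounded or not. The following are equivalent:
\begin{enumerate}[(i)]
\item $x_1,\dots,x_N$ are independent under $\eta$;
\item every equilibrium of every quadratic game is pure;
\item every quadratic game that has an equilibrium has a pure one.
\end{enumerate}
If $\eta$ is moreover smooth and (i) fails, then for every $\e>0$ some game satisfying (a) and (b) of Theorem \ref{thm:lower} has a unique equilibrium, and this equilibrium is not pure.
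\end{thm}

\begin{proof}
Under (i) we can choose the $k_t$ independent of the past. Then all $D_t$ are empty, and Theorem \ref{thm:upper} gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Let $t$ be the first date at which $x_t$ is not independent of $x_{t+1:N}$. Then $x_1,\dots,x_{t-1}$ and the block $x_{t:N}$ are independent. We freeze the conditioning variables $x_{1:t-1}$ in all the $k_s$ at an $\eta$-typical value. This changes neither $\eta$ nor the validity of \eqref{eq:class}. Now $E_tf$ depends on $x_t$ alone, for every $f\in C_c^\infty(\R^{N-t})$. Hence $(E_tf)'$ is attainable at date $t$.

By the choice of $t$, some $E_tf$ is not constant on $I_t$. After multiplying $f$ by a constant, $\chi_t:=(E_tf)'$ satisfies $|\chi_t|\ge1$ on an open subinterval of $I_t$, and this subinterval has positive probability. Take $\chi_s=0$ for $s\ne t$. Proposition \ref{prop:graph} and Lemma \ref{lem:game} give a game whose only equilibrium has $r_t>0$, so (iii) fails. If $\eta$ is smooth, we rescale as in the proof of Theorem \ref{thm:lower}.
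\end{proof}

\section{Purity for Rough Types}\label{sec:rough}

We now show that Theorem \ref{thm:dichotomy} fails below $C^{1,1}$. Call $\phi\in C^1(\R)$ \emph{rough} if $\phi'$ is bounded and is not Lipschitz on any set of positive Lebesgue measure. Since $\phi'$ is continuous, we may pass to closures, so the same then holds for sets of positive outer measure. We let $\phi$ act on vectors coordinatewise, and define
\[
\eta^\phi(dx):=\prod_{t=1}^Nk_t\big(\phi(x_{1:t-1});x_t\big)\,dx .
\]

\begin{thm}\label{thm:rough}
Let $\eta$ be of class $C^{1,1}$ and let $\phi$ be rough. For the type distribution $\eta^\phi$, every admissible $V$ has at most one best response, and every best response is pure. In particular, every equilibrium of every quadratic game is pure.
\end{thm}

\begin{proof}
The map $\phi$ sends the unit cube around $x$ into a bounded number of unit cubes whose centres have norm at most $C(1+|x|)$. So $\eta^\phi$ is of class $C^1$, and Lemma \ref{lem:dp} applies to it. Let $\pi$ be a best response. Fix $t$, a past $(x_{1:t-1},y_{1:t-1})$ and a bounded open interval $I$. For $u\in I$ write $v(u):=v_t(x_{1:t-1},u,y_{1:t-1})$. This function is Lipschitz on $I$.

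Call $(u,y_t)\in I\times\R$ \emph{good} if $v'(u)$ exists and the conclusion of Lemma \ref{lem:dp}(ii) holds with $x_t=u$. For almost every past, almost every pair $(x_t,y_t)$ with $x_t\in I$ is good. To prove purity it is therefore enough to show that
\[
Z:=\{u\in I:\ (u,y_t)\text{ is good for two different values of }y_t\}
\]
is Lebesgue null.

\vspace{5pt}
\textit{Step 1:} Let $(u,y_t)$ be good. By \eqref{eq:support}, we have $v(\tilde u)\ge\tilde uy_t+g(\phi(\tilde u))$ on $I$, with equality at $\tilde u=u$, where
\[
g(\xi):=\int R(z)\prod_{s>t}k_s\big(\phi(x_{1:t-1}),\xi,\phi(z_{t+1:s-1});z_s\big)\,dz_{t+1:N}.
\]
As in (F1), the $C^{1,1}$-norm of $g$ on $\phi(I)$ is bounded uniformly over good pairs. For $\beta\in\R$ put $w_\beta:=v-\beta\phi$. Taking $\beta=g'(\phi(u))$ and differentiating at the point of contact, we find $y_t=w_\beta'(u)$. Taylor's formula for $g$ then gives
\begin{equation}\label{eq:parabola}
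w_\beta(\tilde u)-w_\beta(u)\ge w_\beta'(u)(\tilde u-u)-C|\tilde u-u|^2\qquad\text{for all }\tilde u\in I,
\end{equation}
with $C$ independent of the good pair.

\vspace{5pt}
\textit{Step 2:} Inequality \eqref{eq:parabola} is affine in $\beta$, so for fixed $u$ it holds on an interval of values of $\beta$. Since $y_t=v'(u)-\beta\phi'(u)$, different values of $y_t$ give different values of $\beta$. Hence $Z$ is covered by the sets $Z_{p,q}$, with $p<q$ rational, of points $u\in I$ at which $v'(u)$ exists and \eqref{eq:parabola} holds for both $\beta=p$ and $\beta=q$.

Adding \eqref{eq:parabola} to the same inequality with $u$ and $\tilde u$ exchanged shows that $w_p'(u)+2Cu$ and $w_q'(u)+2Cu$ are nondecreasing on $Z_{p,q}$. They are bounded, so they extend to monotone functions on $I$. Thus
\[
\phi'=\frac{w_p'-w_q'}{q-p}
\]
agrees on $Z_{p,q}$ with a function that is differentiable almost everywhere. The set where a function is differentiable is a countable union of sets on which it is Lipschitz. Because $\phi$ is rough, $Z_{p,q}$ is null. So $Z$ is null and $\pi$ is pure.

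Finally, the average of two best responses is a best response. It is therefore pure, which forces the two to coincide.
\end{proof}

Rough functions can be as close to $C^{1,1}$ as one likes.

\begin{lemma}\label{lem:lacunary}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a rough function $\psi\in C_b^{1,\omega}(\R)$.
\end{lemma}

\begin{proof}
Choose frequencies $1\le M_1<M_2<\cdots$, tending to infinity so fast that $c_j:=2^{-j}\omega(1/M_j)$ satisfies
\[
c_jM_j\ge j\Big(1+\sum_{i<j}c_iM_i\Big),\qquad c_j\le c_{j-1}/j\qquad(j\ge2).
\]
Let $\psi(u):=\sum_jc_jM_j^{-1}\sin(M_ju)$, so that $\psi'(u)=\sum_jc_j\cos(M_ju)$. Concavity and monotonicity give $\omega(1/M)\min(2,Mr)\le2\omega(r)$. Hence $\psi'$ has modulus $2\omega$.

Suppose that $\psi'$ is $L$-Lipschitz on a set $Z$ of positive measure, and let $\bar u$ be a density point of $Z$. For large $j$, the set $Z\cap[\bar u,\bar u+7/M_j]$ contains points $u,\tilde u$ with $\cos(M_ju)\ge\frac12$ and $\cos(M_j\tilde u)\le-\frac12$. Then
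\[
\frac{7Lc_j}{j}\ge\frac{7L}{M_j}\ge\psi'(u)-\psi'(\tilde u)\ge c_j-\frac7{M_j}\sum_{i<j}c_iM_i-2\sum_{i>j}c_i\ge c_j\Big(1-\frac9j\Big).
\]
This is false for large $j$.
\end{proof}

For $\e>0$ the function $\phi=\mathrm{id}+\e\psi$ is rough. If $\eta$ is of class $C^{1,1}$, then $\eta^\phi$ is of class $C^{1,\omega}$ by the chain rule, and $\eta^\phi\to\eta$ in total variation as $\e\to0$ by Scheff\'e's lemma. Taking for $\eta$ a Gaussian random walk, we obtain the following from Theorems \ref{thm:dichotomy} and \ref{thm:rough}.

\begin{cor}\label{cor:threshold}
Let $\omega$ and $\psi$ be as in Lemma \ref{lem:lacunary}, let $\xi_1,\dots,\xi_N$ be independent standard Gaussians, and let the types be
\[
x_1=\xi_1,\qquad x_{t+1}=x_t+\e\psi(x_t)+\xi_{t+1}.
\]
For $\e=0$, some quadratic game has a unique equilibrium and it is not pure. For every $\e>0$, all equilibria of all quadratic games are pure. Hence $C^{1,1}$ cannot be replaced in Theorem \ref{thm:dichotomy} by $C^{1,\omega}$, and in particular not by $C^{1,\alpha}$ with $\alpha<1$.
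\end{cor}

\section{Application to Gaussian Types and to Causal Transport}\label{sec:appl}

Let $\eta$ be Gaussian with a positive definite covariance matrix $\Sigma$. For $t<N$ let
\[
B_t:=\Sigma_{t+1:N,\,1:t}\,(\Sigma_{1:t,\,1:t})^{-1}\in\R^{(N-t)\times t}
\]
be the matrix of the regression of the future types on $x_{1:t}$. Let $\mathcal T$ be the set of dates $t<N$ at which the last column of $B_t$ is not in the span of the other columns.

\begin{cor}\label{cor:gauss}
Let $\eta$ be a nondegenerate Gaussian law.
\begin{enumerate}[(i)]
\item If $t\notin\mathcal T$, then $r_t(\pi)=0$ for every equilibrium $\pi$ of every quadratic game.
\item For every $\e>0$, some game satisfying (a) and (b) of Theorem \ref{thm:lower} has a unique equilibrium $\pi$, and $r_t(\pi)\ge1-\e$ for all $t\in\mathcal T$.
\item For a random walk, $\mathcal T=\{1,\dots,N-1\}$. For every $\Sigma$ outside a proper algebraic subset, $\mathcal T=\{1,\dots,\lfloor N/2\rfloor\}$.
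\end{enumerate}
\end{cor}

\begin{proof}
The density $\rho_t(x_{1:t};\cdot)$ is Gaussian, with a fixed covariance matrix $\Gamma_t$ and a mean $\mu_t$ that is affine in $x_{1:t}$ with linear part $B_t$. Hence
\[
\pa_s\rho_t(x_{1:t};z)=(B_te_s)\cdot\Gamma_t^{-1}(z-\mu_t)\ \rho_t(x_{1:t};z).
\]
The functions $\pa_s\rho_t$ therefore satisfy the same linear relations as the columns of $B_t$. So $O_t=\R^t$, and $D_t$ equals $\R^t$ for $t\in\mathcal T$ and is empty otherwise. Theorems \ref{thm:upper} and \ref{thm:lower} give (i) and (ii).

For a random walk, the last column of $B_t$ is the only nonzero one. In general, each minor of $B_t$ is a rational function of $\Sigma$. It is not identically zero, because every $(N-t)\times t$ matrix occurs as $B_t$ for some $\Sigma$. Suppose that no minor of any $B_t$ vanishes. If $t\le N-t$, the $t$ columns are independent, so $t\in\mathcal T$. If $t>N-t$, the first $t-1$ columns already span $\R^{N-t}$, so $t\notin\mathcal T$.
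\end{proof}

We turn to the causal transport problem, in which the second marginal is prescribed:
\begin{equation}\label{eq:cot}
\mathrm{COT}(\eta,\nu):=\inf\Big\{\int\tfrac12|x-y|^2\,d\pi:\ \pi\text{ is causal with second marginal }\nu\Big\}.
\end{equation}
The causal couplings with first marginal $\eta$ form a convex and weakly closed set \cite[Lemma 2.2]{BZ}. Hence the infimum is attained when $\eta$ and $\nu$ have compact support. The following form of dual attainment links \eqref{eq:cot} to best responses.

\begin{lemma}\label{lem:dual}
If $\eta$ and $\nu$ have compact support, there is a bounded Borel function $V$ such that every minimizer of \eqref{eq:cot} is a best response to $V$.
\end{lemma}

\begin{proof}
Let $Q$ be a closed cube containing both supports. Put $c(x,y):=\frac12|x-y|^2$ and $A:=\max_{Q\times Q}c$. For a bounded Borel function $W$ on $Q$, let $\val(W)$ be the infimum of $\int(c+W)\,d\gamma$ over causal $\gamma$ supported in $Q\times Q$. By the minimax theorem,
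\begin{equation}\label{eq:dual}
\mathrm{COT}(\eta,\nu)=\sup_{W\in C(Q)}\Big\{\val(W)-\int W\,d\nu\Big\}.
\end{equation}

We claim that the supremum may be restricted to $0\le W\le NA$. Normalize $\min W=0$, and set
\[
W_t(y_{1:t}):=\min_{y_{t+1:N}}W(y),\qquad\widetilde W:=\sum_{t=1}^N\min(W_t-W_{t-1},A),
\]
where $W_0=0$. Then $\widetilde W$ is continuous and $0\le\widetilde W\le\min(W,NA)$. Given $y\in Q$, let $\tau$ be the first date with $W_\tau-W_{\tau-1}>A$. If there is none, put $y':=y$, and note that $W(y)=\widetilde W(y)$. Otherwise, obtain $y'$ from $y$ by replacing $y_{\tau:N}$ with a Borel selection of a minimizer of $W(y_{1:\tau-1},\cdot)$. In that case
\[
c(x,y')+W(y')\le A+W_{\tau-1}(y_{1:\tau-1})\le\widetilde W(y).
\]
The map $y\mapsto y'$ is adapted, so it preserves causality. Hence $\val(\widetilde W)\ge\val(W)$, and the claim follows.

Take a maximizing sequence $W^n$ with values in $[0,NA]$. The functional in \eqref{eq:dual} is concave. By Mazur's lemma in $L^2(\nu)$, we may therefore assume that $W^n$ converges $\nu$-almost everywhere. Let $W:=\limsup_nW^n$ pointwise on $Q$. Fatou's lemma gives $\val(W)\ge\limsup_n\val(W^n)$, so $\val(W)\ge\mathrm{COT}(\eta,\nu)+\int W\,d\nu$. Thus every minimizer of \eqref{eq:cot} attains $\val(W)$. Finally, let $V$ be the composition of $W$ with the coordinatewise projection onto $Q$. This projection is adapted and does not increase $c(x,\cdot)$ for $x\in Q$, so actions outside $Q$ bring no gain.
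\end{proof}

\begin{cor}\label{cor:cot}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\eta$ be of class $C^1$, and let $\eta$ and $\nu$ have compact support. Then every minimizer of \eqref{eq:cot} satisfies $r_t\le\eta(D_t)$ for all $t$.
\item Let $\eta$ satisfy the hypotheses of Theorem \ref{thm:dichotomy} and not be a product measure. Then there is an absolutely continuous $\nu$, compactly supported if $\eta$ is, for which \eqref{eq:cot} has a unique minimizer, and this minimizer is not induced by a map.
\item Let $\eta^\phi$ be as in Theorem \ref{thm:rough}, and let $\eta^\phi$ and $\nu$ have compact support. Then $\mathrm{COT}(\eta^\phi,\nu)$ has a unique minimizer, and it is induced by an adapted map.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (i) and (iii) follow from Lemma \ref{lem:dual} together with Theorems \ref{thm:upper} and \ref{thm:rough}. For (ii), take $V$, $S$ and $\pi^*$ from the proof of Theorem \ref{thm:dichotomy}, and let $\nu$ be the second marginal of $\pi^*$. Every causal coupling with second marginal $\nu$ and transport cost at most that of $\pi^*$ is a best response to $V$. It is then concentrated on $\{x=S(y)\}$, and so it equals $\pi^*$. A causal coupling induced by a map is pure, and $\pi^*$ is not. Since $S-\mathrm{id}$ is bounded, $\nu$ has compact support if $\eta$ does. Since $S$ is Lipschitz, every Lebesgue null set $Z$ satisfies $\nu(Z)\le\eta(S(Z))=0$.
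\end{proof}

In the liquidation model of \cite[Section 4]{BZ} the type is the noise in a share price, so martingale types are a natural case. For them the construction of Section \ref{sec:lower} can be written in closed form.

\begin{Ex}\label{ex:martingale}
Let $N=2$, and suppose that $\mathbb E^\eta[x_2\,|\,x_1]=x_1$. Put $\theta(u):=5\sin u$ and
\[
V(y):=\theta(y_1)^2+\theta(y_1)(y_2-y_1).
\]
This function is admissible, and
\[
\tfrac12|x-y|^2+V(y)=\tfrac12\big(x_1-y_1+\theta(y_1)\big)^2+\tfrac12\big(x_2-y_2-\theta(y_1)\big)^2+\theta(y_1)(x_2-x_1).
\]
The last term has mean zero under every causal coupling. So the best responses are the causal couplings under which
\[
x_1=y_1-5\sin y_1,\qquad x_2=y_2+5\sin y_1 .
\]
For every $x_1$ the first equation has at least two solutions, because $(x_1-5,x_1+5)$ contains three consecutive extrema of the sine. Let each agent choose uniformly among the solutions. By Lemma \ref{lem:game}, this is the only equilibrium of the game \eqref{eq:game}, however small $\ell>0$ is. Every agent shifts a random amount $\theta(y_1)$ from the second date to the first, and the martingale property makes her indifferent between the possible amounts.
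\end{Ex}

\end{document}
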